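# A Sharp Limit on Improving the Empirical Likelihood Interval for I.I.D. Contextual Bandit Logs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much shorter an off-policy confidence interval can be than the empirical likelihood (EL) interval of Karampatziakis, Langford and Mineiro. The data are $N$ i.i.d. pairs of a bounded importance weight and a reward in $[0,1]$, and coverage $1-\delta$ is required under every distribution. On each distribution we compare an interval's expected width with that of the best valid confidence set designed for that distribution. Let $L=\log(1/\delta)$. If weights may range over $[0,2]$, $\delta$ is small, and $N$ is large enough given $\delta$, we prove that every valid method loses a factor $1+\frac{\log L}{2L}-O(\frac{\log\log L}{L})$ on some distribution. We then show that EL, with only its critical value changed, is valid and never loses more than $1+\frac{\log L}{2L}+O(\frac{\log\log L}{L})$. This upper bound is uniform in the sample size, the weight range and the distribution.

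## 1 Introduction

Logged contextual bandit data let us evaluate a policy before deploying it, and the decision to deploy often rests on a confidence interval (CI). Karampatziakis, Langford and Mineiro [1] built such an interval from empirical likelihood, using the range of the importance weights and the fact that their mean is one. Its coverage guarantee is asymptotic. In their experiments it is narrow and covers well, even when the sample size is comparable to the largest weight. Can it be made valid at every sample size? If so, how much narrower could another valid interval be? And could one method realize those savings on all problems at once?

We answer these questions to second order in the confidence level, for i.i.d. logs and for methods that use only the weights and rewards, as [1] does. Our benchmark on a distribution $P$ is the least expected width of any confidence set that has coverage $1-\delta$ everywhere. That set may be designed for $P$. The *competitive ratio* of a method is the largest factor by which it exceeds the benchmark. Write $L=\log(1/\delta)$.

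In section 4.1 we give a lower bound on the competitive ratio of every valid method. In section 4.2 we find a critical value that makes EL valid in finite samples, and in section 4.3 we show that EL then meets the lower bound. For weights in $[0,w_{\max}]$ with $w_{\max}\ge2$, small $\delta$, and $N\ge N_0(\delta)$, the best possible ratio is therefore
$$
1+\frac{\log L}{2L}+O\Big(\frac{\log\log L}{L}\Big).
$$

The main contributions are these:

- The lower bound applies to all confidence sets based on weights and rewards, including randomized ones. Its hard instances have seven support points and weights at most 2.
- The critical value $L+O(\log\log L)$ gives valid coverage on independent logs, whatever $N$ and $w_{\max}$ are. An example shows that the order $\log\log L$ is necessary.
- The width guarantee holds on each distribution at each sample size. It includes the regime $N<w_{\max}$ and needs no lower bound on the variance.

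## 2 Related Work

Several off-policy CIs have finite sample coverage. They rest on concentration inequalities [2, 3] or on betting [4, 5], and the betting intervals also allow adaptive logging. We know of no sharp comparison of their widths with those of all valid competitors.

The closest width results concern the mean of a bounded variable. Shekhar and Ramdas [6] bound width from below through an inverse information projection. They match this bound up to a factor of two and an additive $O(\log N)$ in the threshold. Deep, Bassamboo and Juneja [7] find the optimal limiting width when $N$ grows in proportion to $L$, among methods whose endpoints converge. Ming et al. [8] establish asymptotic efficiency properties of an interval with finite sample validity. Our upper bound has leading constant one uniformly over $N$ and $P$, and we determine the next term.

Likelihood ratio methods have long been known to be optimal on the scale of large deviations [9, 10]. Logarithmic losses against tests designed for one alternative appear in Kallenberg's work on exponential families [11]. Our lower bound is related in spirit, but its loss comes from rare events at the boundary of the sample space. We pass from tests to widths by Pratt's identity [12]. Our tailored intervals exploit the "missing factor" in Chernoff bounds [13].

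On coverage, Ming et al. [14] settled a conjecture of Wang and Zhao and of Gaffke. For independent $X_n\ge0$ with means at most one, they prove
$$
\Pr\Big(\sup_{\lambda\in[0,1]}\sum_n\log(1-\lambda+\lambda X_n)\ge t\Big)\le e^{-t}. \tag{1}
$$
Off-policy EL has two dual variables, so (1) does not cover it. For multinomials with two free parameters, Agrawal [15] and Guo and Richardson [16] give tails of order $t^2e^{-t}$ uniformly in $N$. Any fixed power of $t$ would change our second-order constant, so we need a sharper bound.

## 3 Notation and Warm-up

A logged interaction yields an importance weight $w=\pi(a|x)/h(a|x)$ and a reward $r$, where $\pi$ is the target policy and $h$ is the logging policy. Fix $0\le w_{\min}<1<w_{\max}<\infty$ and let $\Omega=[w_{\min},w_{\max}]\times[0,1]$. Let $\mathcal P$ be the set of laws on $\Omega$ with $\mathbb E[w]=1$. The policy value is $V(P)=\mathbb E_P[wr]$. Unless stated otherwise, we observe $N$ i.i.d. pairs from some $P\in\mathcal P$.

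A confidence set $\mathcal I\subseteq[0,1]$ is a jointly measurable, possibly randomized function of these pairs. Its width $|\mathcal I|$ is its Lebesgue measure. It is *valid* if $P(V(P)\notin\mathcal I)\le\delta$ for every $P\in\mathcal P$. Define
$$
\operatorname{opt}(P)=\inf_{\mathcal I\text{ valid}}\mathbb E_P|\mathcal I|,\qquad
\operatorname{ratio}(\mathcal I)=\sup_{P\in\mathcal P}\frac{\mathbb E_P|\mathcal I|}{\operatorname{opt}(P)} .
$$

Let $\mathcal F_v$ consist of the functions $f=1+\beta(w-1)+\tau(wr-v)$ that are nonnegative on $\Omega$. Put
$$
S(v)=\sup_{f\in\mathcal F_v}\sum_n\log f(w_n,r_n),
$$
and let $S_0\ge0$ be the same supremum restricted to $\tau=0$. The EL interval of [1] with critical value $t$ is
$$
\mathcal I_t=\{v\in[0,1]:S(v)-S_0\le t\}.
$$
In [1], $2t$ is a $\chi^2_1$ quantile.

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are also absolute. Other notation introduced in an appendix is local to it.

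### 3.1 Pedagogical Example

Let $w\equiv1$, and let $r$ be $0$ with probability $t/N$ and $1$ otherwise. With probability tending to $e^{-t}$, every observed reward is 1. Then $f=wr/V$ shows that $S(V)>t$, while $S_0=0$. The nominal 95% interval has $t\approx1.92$, so its limiting miss probability here is at least 14.6%. This effect is familiar from binomial intervals. It forces $t\ge L$ if we want validity for all $N$.

The rest of this subsection is intuition for the lower bound. Suppose almost all observations lie near $(w,r)=(1,\frac12)$, with just enough noise that their sums have standard deviation of order $\sigma$, where $1\ll\sigma^2\ll L$. A smaller policy value is then best explained by rare observations with $wr=0$ that happened not to occur. The cost of this explanation is nearly linear in the value, so width is nearly proportional to the critical value.

A test designed for this distribution can use the critical value $L-\log\sigma$, because the noise spreads its statistic over $\sigma$ units. With $\sigma$ slightly below $\sqrt L$, this saves a fraction $\frac{\log L}{2L}$ of the width.

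Now add the rare points $w=0$ and $(w,r)=(2,0)$, each with an expected count slightly below $\sigma$. Each count has about $\sqrt\sigma$ distinguishable levels. We get about $\sigma$ distinguishable distributions that share one nearly least favorable null. A single method has to divide its error probability $\delta$ among them. This costs $\log\sigma$ and cancels the saving.

## 4 Limits on Off-Policy Confidence Intervals

We state the lower bound first, and then the two results needed to attain it.

### 4.1 A Lower Bound for Every Method

The proof is in appendix A.

**Theorem 1.** *There is $\delta_0>0$ such that each $\delta\le\delta_0$ has an $N_0(\delta)$ with the following property. If $w_{\min}=0$, $w_{\max}\ge2$ and $N\ge N_0(\delta)$, then every valid confidence set satisfies*
$$
\operatorname{ratio}(\mathcal I)\ge1+\frac{\log L}{2L}-C\,\frac{\log\log L}{L}.
$$

The hard distributions depend on $N$ and $\delta$, and all of them have value $\frac12$.

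### 4.2 Finite Sample Coverage

The next result allows any sequence of logging policies fixed in advance. Its two parts are proved in appendices B and C.

**Theorem 2.** *Let $t\ge2$.*

*(a) If the pairs $(w_n,r_n)$ are independent, with laws in $\mathcal P$ that have a common value $V$, then*
$$
\Pr(V\notin\mathcal I_t)\le Ce^{-t}\log^4t .
$$

*(b) There are $N$, a weight range, and $P\in\mathcal P$ for which*
$$
P(V(P)\notin\mathcal I_t)\ge ce^{-t}\sqrt{\log t}.
$$

Thus the smallest critical value that is valid for all sample sizes and weight ranges is $L+\Theta(\log\log L)$ as $\delta\to0$.

### 4.3 Finite Sample Width

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\delta\le1/20$ and $t=L+4\log\log L+C_0$. For every $N$ and every weight range, $\mathcal I_t$ is valid and*
$$
\operatorname{ratio}(\mathcal I_t)\le1+\frac{\log L}{2L}+C\,\frac{\log\log L}{L}.
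$$

The proof is in appendix D. Only the critical value changes, so the interval is computed as in [1].

Theorem 3 limits the gain over EL on any one distribution. Under the conditions of Theorem 1, the gain in competitive ratio is smaller still: no valid method improves on that of EL by more than $O(\log\log L/L)$.

### 4.4 The Role of the Weight Constraint

The constraint $\mathbb E[w]=1$ makes the problem two-dimensional, and both of our constructions use the second dimension. In Theorem 1 it supplies two distinct rare points at which $wr$ vanishes. Each accounts for half of the term $\frac12\log L$. In Theorem 2(b) it lets a Poisson fluctuation combine with a Gaussian one. Subtracting $S_0$ fails to remove the Gaussian part, because a large $w_{\max}$ almost forbids negative $\beta$. In particular, (1) has no extension to two dual variables with a bound of the form $Ce^{-t}$.

## 5 Conclusions

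For i.i.d. logs, the recalibrated interval of [1] is nearly as short as any valid set based on weights and rewards, uniformly as $\delta\to0$. Under the conditions of Theorem 1, its remaining loss is unavoidable to second order.

We have not computed the absolute constants. At 95% confidence, Theorem 3 therefore gives only an unspecified constant factor and no numerical critical value. We also leave open the exact power of $\log t$ in Theorem 2, which affects only the remainder in Theorem 3. Adaptive logging and reward predictors are outside our results.

## Broader Impact

This work is theoretical. Its examples identify situations in which a nominal coverage level should not be trusted.

## A Proof of Theorem 1

Take $L$ large and set
$$
\sigma^2=\frac L{\log L},\qquad M=\frac{\sigma}{\log L},\qquad T=\sigma\log L,\qquad h^*=L+\frac{\sigma^2}2 .
$$
Limits are taken as $N\to\infty$ with $L$ fixed. We write values as $v=\frac12+\frac{\nu}{2N}$ and measure widths in $\nu$, which does not affect ratios.

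Use coordinates $X=2wr$ and $X'=2w(1-r)$. A law lies in $\mathcal P$ and has parameter $\nu$ exactly when $\mathbb EX=1+\nu/N$ and $\mathbb EX'=1-\nu/N$. The *rare points* are
$$
z_0=(0,0),\qquad z_1=(0,4),\qquad z_2=(4,0),
$$
with $r=\frac12$ at $z_0$. The four *bulk points* are $(1\pm\sigma/\sqrt N,\,1\pm\sigma/\sqrt N)$.

For $\kappa\in(0,\infty)^3$, let $P_{\nu,\kappa}$ put mass $\kappa_i/N$ on $z_i$ and the rest on the bulk. Given the bulk, $X$ and $X'$ are independent, with means $1+\alpha/(N-\sum\kappa_i)$ and $1+\alpha'/(N-\sum\kappa_i)$, where
$$
\alpha=\nu+\kappa_0+\kappa_1-3\kappa_2,\qquad \alpha'=-\nu+\kappa_0-3\kappa_1+\kappa_2 . \tag{2}
$$
For large $N$ this defines a law in $\mathcal P$ with parameter $\nu$.

The hard instances are $P_\kappa=P_{0,\kappa}$. Here $\kappa$ ranges over a product grid with spacing $\sqrt M\log L$ in $[M,2M]\times[3M,4M]^2$, with the same grid in the last two coordinates. Each coordinate takes at least $\sqrt M/\log L$ values. The family is invariant under the reflection $r\mapsto1-r$.

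Define
$$
m_0(h)=\frac h2-\frac{3\sigma^2}4,\qquad m_1(h)=\frac h2-\frac{\sigma^2}4 .
$$
Their values at $h^*$ are $\bar m_0=(L-\sigma^2)/2$ and $\bar m_1=L/2$. Put
$$
a(\kappa)=\sum_{i=0,1}\kappa_i\log\frac{\bar m_i}{\kappa_i}+(3-\log4)\kappa_2 .
$$
Then $0\le a(\kappa)\le C\sigma$. Let $\bar a$ be its average over the grid.

**Lemma 1.** *For large $N$, the grid average of $\operatorname{opt}(P_\kappa)$ is at most $2(h^*+\bar a-\log\sigma)+O(1)$.*

*Proof.* Fix $\kappa$. Choose $g=\lambda_0+\lambda_1X+\lambda_2X'$ with $\sum\lambda_i=1$ and $g(z_i)=\kappa_i/\bar m_i$ for $i=0,1$. By our choice of ranges, $\lambda_0$ and $\lambda_2$ are positive and $O(M/L)$. Hence $g>0$ on $\Omega$, whatever $w_{\max}$ is. With a constant $C_1$ to be chosen, let
$$
s=L-\log\sigma+C_1,\qquad
\underline\nu=\frac{\sum_n\log g(X_n,X_n')-s}{\lambda_1-\lambda_2}.
$$
Let $E$ be the event that each bulk point occurs at least $N/8$ times.

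*Validity.* Take any $Q\in\mathcal P$, with parameter $\nu$. Since $N\log\mathbb E_Qg\le(\lambda_1-\lambda_2)\nu$, the event $\underline\nu>\nu$ implies
$$
Y:=\sum_n\log\frac{g(X_n,X_n')}{\mathbb E_Qg}>s.
$$
With $\tilde Q=gQ/\mathbb E_Qg$, we have
$$
Q(Y>s,\,E)=\mathbb E_{\tilde Q}[e^{-Y};\,Y>s,\,E].
$$
Pick two bulk points that differ only in $X$. Condition on which observations fall in this pair, and on all the other observations. The count at the first point is then binomial.

By Stirling's formula, each value of this count that is compatible with $E$ has probability at most $C/\sqrt N$, for any success probability. Consecutive values change $Y$ by a fixed step of size at least $\sigma/\sqrt N$. Summing a geometric series bounds the expectation by $Ce^{-s}/\sigma$. This is at most $\delta/2$ for a suitable $C_1$.

Define $\overline\nu$ by the reflected construction. Report the values with $\nu\in[\underline\nu,\overline\nu]$ on $E$, and all values otherwise. This set is valid.

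*Width.* Since $\mathbb E_{P_\kappa}g=1$ and $g(z_2)=4+O(M/L)$,
$$
\begin{aligned}
-N\mathbb E_{P_\kappa}\log g&\to\frac{\sigma^2}2(\lambda_1^2+\lambda_2^2)+\sum_{i=0}^2\kappa_i\big(g(z_i)-1-\log g(z_i)\big)\\
&=\frac{\sigma^2}2-\sigma^2(\lambda_0+\lambda_2)+a(\kappa)-\kappa_0-\kappa_1+O(1).
\end{aligned}
$$
The definition of $g$ gives
$$
\kappa_0+\kappa_1=\bar m_0\lambda_0+\bar m_1(\lambda_0+4\lambda_2)=h^*(\lambda_0+2\lambda_2)-\sigma^2(\lambda_0+\lambda_2).
$$
Also $\lambda_1-\lambda_2=1-\lambda_0-2\lambda_2$ and $\sigma M\le L$. Substituting, we find that for large $N$
$$
-\mathbb E_{P_\kappa}\underline\nu=h^*+a(\kappa)-\log\sigma+O(1).
$$
The reflected formula holds for $\overline\nu$.

The difference $D=\overline\nu-\underline\nu$ has mean at least $L$ and variance $O(\sigma^2)$. Its negative part therefore has mean at most $\operatorname{Var}D/(4\mathbb ED)=O(1)$. Finally $NP_\kappa(E^c)\to0$. Averaging over the grid proves the lemma. ∎

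**Lemma 2.** *For large $N$ and every valid $\mathcal I$, the grid average of $\mathbb E_{P_\kappa}|\mathcal I|$ is at least $2(h^*+\bar a-4\log\log L)-O(1)$.*

*Proof.* By Fubini's theorem and reflection, it suffices to bound the average of $\int_0^{h^*+T}P_\kappa(-h\in\mathcal I)\,dh$ from below by half the stated quantity.

*The nulls.* For $|h-h^*|\le T$, let $Q_h=P_{-h,m(h)}$, where $m_2(h)=\kappa_2/4$. This law does not depend on $(\kappa_0,\kappa_1)$. By (2), the values of $(\alpha,\alpha')$ under $P_\kappa$ exceed those under $Q_h$ by
$$
\Delta=\Big(\sigma^2+\kappa_0+\kappa_1-\tfrac94\kappa_2,\ \ \kappa_0-3\kappa_1+\tfrac34\kappa_2\Big).
$$
Under $P_\kappa$, the rare counts $k_i$ converge to independent Poisson variables with means $\kappa_i$. Apply the central limit theorem to the bulk signs. Jointly with the counts, the log likelihood ratio $\Lambda_h^N$ of $P_\kappa$ to $Q_h$ then converges in law to
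$$
\Lambda_h=\Gamma+\sum_{i=0}^2\Big(m_i(h)-\kappa_i+k_i\log\frac{\kappa_i}{m_i(h)}\Big).
$$
Here $\Gamma$ is an independent Gaussian with variance $|\Delta|^2/\sigma^2$ and mean
$$
\frac{|\Delta|^2}{2\sigma^2}=\frac{\sigma^2}2+\kappa_0+\kappa_1-\frac94\kappa_2+O(1).
$$
It follows that $\mathbb E\Lambda_{h^*}=L-a(\kappa)+O(1)$. The Gaussian and Poisson moment generating functions show that $Z=\Lambda_{h^*}-\mathbb E\Lambda_{h^*}$ satisfies $\mathbb Ee^{8|Z|/\sigma}\le C$.

Let
$$
E_\kappa=\{|k_i-\kappa_i|<\tfrac12\sqrt M\log L\ \text{ for }i=0,1\}.
$$
In the limit, $G=E_\kappa\cap\{|Z|\le T/2\}$ has probability at least $1-1/L$. On $E_\kappa$ we have $k_i\log(m_i(h)/\bar m_i)=O(MT/L)=O(1)$ for $i=0,1$. Hence on this event
$$
\Lambda_h=L-a(\kappa)+Z+h-h^*+O(1). \tag{3}
$$

*Values with $|h-h^*|\le T$.* Let $y=L-4\log\log L$ and fix $\kappa_2$. The events $E_\kappa$ are disjoint, and there are at least $\sigma/\log^3L$ of them. Validity under $Q_h$ gives
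$$
\sum_{\kappa_0,\kappa_1}P_\kappa(-h\notin\mathcal I,\ \Lambda_h^N<y,\ E_\kappa)\le e^yQ_h(-h\notin\mathcal I)\le(\log L)^{-4}.
$$
On average over the grid, therefore,
$$
P_\kappa(-h\in\mathcal I)\ge P_\kappa(\Lambda_h^N<y,\,E_\kappa)-1/T.
$$
By (3), on $G$ the set of $h$ in this range with $\Lambda_h<y$ has length at least $T+y-L+a(\kappa)-Z-O(1)$. Moreover $\mathbb EZ=0$, and $\mathbb E[T+|Z|;G^c]=O(1)$ by Cauchy–Schwarz. The portmanteau theorem and Fatou's lemma now show that, for large $N$, this range contributes at least
$$
T+\bar a-4\log\log L-O(1)
$$
to the average integral.

*Values with $0<h<h_1:=h^*-T$.* Independently replace each observation, with probability $1-h/h_1$, by a fresh draw from $P_\kappa$. This preserves $P_\kappa$, and it turns $Q_{h_1}$ into a law with parameter $-h$. Checking whether $-h\notin\mathcal I$ on the modified sample is thus a level $\delta$ test of $Q_{h_1}$. Consequently
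$$
P_\kappa(-h\notin\mathcal I)\le\delta e^{L-\log L}+P_\kappa(\Lambda_{h_1}^N\ge L-\log L).
$$
By (3), the right side is at most $3/L$ for large $N$. This range contributes at least $h^*-T-O(1)$.

Add the two contributions. None of the limits involved $\mathcal I$ or $w_{\max}$, so the required $N$ depends only on $\delta$. ∎

*Proof of Theorem 1.* The largest ratio on the grid is at least the ratio of the two averages. Lemmas 1 and 2 give
$$
\operatorname{ratio}(\mathcal I)\ge1+\frac{\log\sigma-4\log\log L-O(1)}{h^*+\bar a}.
$$
Now use $\log\sigma=\frac12\log L-\frac12\log\log L$ and $h^*+\bar a=L(1+O(1/\log L))$. ∎

## B Proof of Theorem 2(a)

The first lemma bounds the chance that a log likelihood falls in a short interval, after averaging over a local parameter. It combines Esseen's smoothing argument [17] with integration by parts for oscillatory integrals [18].

**Lemma 3.** *Under $Q$, let $(y_n,U_n)\in\mathbb R\times\mathbb R^2$ be independent, with $\mathbb EU_n=0$ and $|U_n|\le1/20$. Put*
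$$
F=\sum_n\mathbb EU_nU_n^\top,\qquad dQ_\theta=\prod_n(1+\theta\cdot U_n)\,dQ,\qquad \ell(\theta)=\sum_n\big(y_n+\log(1+\theta\cdot U_n)\big).
$$
*For every interval $J$ of length 3,*
$$
\int_{|\theta|\le2}Q_\theta(\ell(\theta)\in J)\,d\theta\le C\int_0^1\det(I+\omega F)^{-1/2}\,d\omega .
$$

*Proof.* Fix a smooth $\chi\ge0$ that equals 1 on $\{|\theta|\le2\}$ and is supported in $\{|\theta|<3\}$. Bound $1_J$ by a constant times a translated Fejér kernel with frequencies in $[-1,1]$. By conjugate symmetry, it suffices to prove for $0<\omega\le1$ that
$$
\Big|\int\chi(\theta)\prod_n\varphi_n(\theta)\,d\theta\Big|\le C\det(I+\omega F)^{-1/2},
\qquad \varphi_n(\theta)=\mathbb E\big[e^{i\omega y_n}(1+\theta\cdot U_n)^{1+i\omega}\big]. \tag{4}
$$

*Normalization.* Let $\theta_0$ minimize $D(\theta)=\sum_n(1-|\varphi_n(\theta)|)$ on the disk $|\theta|\le3$. Move the origin to $\theta_0$, and replace $Q$, $U_n$ and $y_n$ by
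$$
Q_{\theta_0},\qquad \frac{U_n}{1+\theta_0\cdot U_n},\qquad y_n+\log(1+\theta_0\cdot U_n).
$$
The integral is unchanged, and $F$ changes by at most a constant factor in the semidefinite order. On the translated disk we now have $D(0)\le D(\theta)$ and $|s_n|\le\frac12$, where $s_n=\theta\cdot U_n$.

Multiply $e^{i\omega y_n}$ by a constant of modulus one to get $\zeta_n$ with $\mathbb E\zeta_n\ge0$, and rescale $\varphi_n$ in the same way. Then $\sum_n\mathbb E|\zeta_n-1|^2=2D(0)$.

All derivatives below are taken in $\xi=(I+\omega F)^{1/2}\theta$. We have $s_n=\xi\cdot\tilde U_n$, where $\tilde U_n=(I+\omega F)^{-1/2}U_n$. These vectors satisfy $|\tilde U_n|\le1$ and $\omega\sum_n\mathbb E|\tilde U_n|^2\le2$. Define
$$
\lambda_n=\log(1+s_n),\qquad e_n=\mathbb E|\zeta_n-1|^2+\omega^2\,\mathbb E\big(s_n^2+|\tilde U_n|^2\big)\le C.
$$

*Damping.* Choose $z_n$ of modulus one with $\varphi_n=|\varphi_n|z_n$. Then
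$$
\mathbb E\big[(1+s_n)|\zeta_ne^{i\omega\lambda_n}-z_n|^2\big]=2(1-|\varphi_n|).
$$
On $[-\frac12,\frac12]$, the map $s\mapsto e^{i\omega\log(1+s)}$ multiplies distances by at least $c\omega$. Since $\mathbb Es_n=0$, comparing variances gives
$$
\omega^2\mathbb Es_n^2\le C\,\mathbb E|e^{i\omega\lambda_n}-z_n|^2\le C\big(1-|\varphi_n|+\mathbb E|\zeta_n-1|^2\big).
$$
Summing and using $D(0)\le D(\theta)$, we obtain
$$
\sum_ne_n\le C(1+D(\theta)). \tag{5}
$$

*Amplitude.* Define the real phase $\psi_n=\mathbb E[\omega(1+s_n)\lambda_n+s_n\operatorname{Im}\zeta_n]$. Direct expansion gives $\varphi_n=1+i\psi_n+\rho_n$, where
$$
\begin{aligned}
\rho_n={}&-\tfrac12\mathbb E[(1+s_n)|\zeta_n-1|^2]+i\omega\,\mathbb E[(\zeta_n-1)(1+s_n)\lambda_n]\\
&+\mathbb E[\zeta_n(1+s_n)(e^{i\omega\lambda_n}-1-i\omega\lambda_n)].
\end{aligned}
$$
As a function of $s_n$, the last integrand vanishes to second order at zero and has derivatives $O(\omega^2)$. By Cauchy–Schwarz, the derivatives of orders 0 to 3 of $\rho_n$ are $O(e_n)$, and those of $\psi_n$ are $O(\sqrt{e_n})$.

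The function $(1+iu)e^{-iu}$ has derivative $ue^{-iu}$. Hence the derivatives of orders 1 to 3 of $\varphi_ne^{-i\psi_n}$ are $O(e_n)$. By the product rule and (5), every derivative of $\prod_n\varphi_ne^{-i\psi_n}$ of order at most 3 is bounded by
$$
C(1+D)^3e^{3-D}\le C.
$$

*Phase.* Put $\psi=\sum_n\psi_n+|\theta|^2/2$. The integrand in (4) is $Ae^{i\psi}$, where $A$ has compact support and bounded derivatives of orders 0 to 3. The Hessian of $\psi$ is at least $\frac23I$, and its derivatives of orders 2 to 4 are bounded. The operator
$$
\frac{1-i\nabla\psi\cdot\nabla}{1+|\nabla\psi|^2}
$$
fixes $e^{i\psi}$. Its coefficients and their first three derivatives are $O((1+|\nabla\psi|)^{-1})$. Three integrations by parts give
$$
\Big|\int Ae^{i\psi}d\xi\Big|\le C\int(1+|\nabla\psi|)^{-3}d\xi\le C.
$$
The last step holds because $\nabla\psi$ is injective on the convex domain, with Jacobian at least $4/9$. Changing variables back to $\theta$ proves (4). ∎

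**Lemma 4.** *Let $X_n=(1,X_{n1},X_{n2})$ be independent vectors with nonnegative coordinates of mean one. Let $l(b)=\sum_n\log(b\cdot X_n)$, and let $S$ be its maximum over the probability simplex. For $t\ge2$,*
$$
\Pr(S\ge t)\le Ce^{-t}\log^4t.
$$

*Proof.* It is enough to prove the bound for $\{t\le S<t+1\}$ and sum over unit intervals. Let $\hat b$ be a maximizer, and let $b^0=(1,0,0)$.

*Localization.* Define
$$
d(b,b')^2=\sum_n\mathbb E\big(\sqrt{b\cdot X_n}-\sqrt{b'\cdot X_n}\big)^2,\qquad H(b)=d(b,b^0)^2 .
$$
Then $d$ is a pseudometric, $d^2$ is continuous and jointly convex, and $\mathbb Ee^{l(b)/2}\le e^{-H(b)/2}$. The set $B=\{H\le16t\}$ is compact and convex and has positive area.

For $b\in B$, put $b'=(b+b^0)/2$ and $f=b'\cdot X_n\ge\frac12$. Then
$$
\mathbb E[1/f]=1+\mathbb E[(f-1)^2/f]\le1+6\,\mathbb E(\sqrt f-1)^2 .
$$
Since $H(b')\le8t$, we get $\mathbb Ee^{-l(b')}\le e^{48t}$, and so $\Pr(l(b')<-50t)\le e^{-2t}$.

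Apply this to six points of $B$: the vertices of a largest inscribed triangle, and a maximizer of each coordinate. Let $\Sigma\subseteq B$ be the convex hull of the six corresponding points $b'$, and let $\bar b$ be their average. Then $\operatorname{area}\Sigma\ge c\operatorname{area}B$, and $b_j\le12\bar b_j$ throughout $B$. By concavity, $l\ge-50t$ on $\Sigma$ except with probability $6e^{-2t}$. Assume this bound holds, and put $\epsilon=1/(52t)$.

Suppose $\hat b\notin B$. The segment from $b^0$ to $\hat b$ contains a point $b$ with $H(b)=16t$ and $l(b)\ge0$. On $(1-\epsilon)b+\epsilon\Sigma$ we have $l\ge-1$. On the same set $d(\cdot,b)^2\le64t\epsilon<2$, so $H\ge4t$. Therefore
$$
\int_{B\cap\{H\ge4t\}}e^{l/2}\ge c\epsilon^2\operatorname{area}B .
$$
The left side has mean at most $e^{-2t}\operatorname{area}B$. This case thus has probability at most $Ct^2e^{-2t}$.

In the remaining case, $\tilde b=(1-\epsilon)\hat b+\epsilon\bar b$ satisfies $l(\tilde b)\ge S-1$. It lies in the deterministic set
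$$
B'=\{b\in B:b_j\ge\epsilon\bar b_j\text{ for all }j\}.
$$

*Cells.* Split $B'$ according to the integers $\lfloor\log_2b_j\rfloor$. Each takes $O(\log t)$ values, and some coordinate of $b$ is at least $1/3$. So there are $O(\log^2t)$ pieces. For $p\in B'$, define a norm on $\{u:\sum u_j=0\}$ by
$$
\|u\|_p^2=\sum_j\frac{u_j^2}{p_j^2}+\frac1t\sum_n\mathbb E\frac{(u\cdot X_n)^2}{p\cdot X_n}.
$$
Within a piece, these norms agree up to a factor of two. For $b$ and $p$ in the same piece,
$$
\|b-p\|_p^2\le C+Cd(b,p)^2/t\le C.
$$
Hence $B'$ is covered by $O(\log^2t)$ deterministic cells $\{b:\|b-p\|_p\le1/20\}$.

Fix a cell. Write $b=p+A\theta$, where $A$ is linear and $\|A\theta\|_p=|\theta|/20$. All points with $|\theta|\le2$ lie in the simplex. We will apply Lemma 3 with
$$
y_n=\log(p\cdot X_n),\qquad U_n=\frac{A^\top X_n}{p\cdot X_n},\qquad dQ=e^{l(p)}\,d\Pr .
$$
Its hypotheses hold, and $F\preceq tI$. Moreover $\ell(\theta)=l(p+A\theta)$ and $dQ_\theta=e^{\ell(\theta)}d\Pr$.

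*From a maximum to an integral.* Put
$$
\hat F=\sum_nU_nU_n^\top,\qquad R=1+\sum_nU_n^\top(I+F)^{-1}U_n .
$$
Then $I+\hat F\preceq R(I+F)$. For $|\theta|\le2$, the summands in $R$ are independent under $Q_\theta$, lie in $[0,1]$, and have total mean at most 3. Thus $\mathbb E_\theta e^R\le C$, which gives $\mathbb E_\theta[R;R>2\log t]\le C/t$.

Suppose $\tilde b$ lies in the cell, with coordinate $\tilde\theta$. On $|\theta|\le2$ we have $-\nabla^2\ell\preceq2\hat F$. Therefore $\ell\in J:=[t-2,t+1]$ on the half ellipse
$$
\{\tilde\theta+u:\ u^\top(I+\hat F)u\le1,\ \ u\cdot\nabla\ell(\tilde\theta)\ge0\}.
$$
Computing its area gives
$$
1\le R\det(I+F)^{1/2}\int_{|\theta|\le2}1\{\ell(\theta)\in J\}\,d\theta .
$$
Take expectations, change measure to $Q_\theta$, and split at $R=2\log t$. By Lemma 3, the probability of this case is at most
$$
Ce^{-t}\Big(1+\log t\int_0^1\sqrt{\frac{\det(I+F)}{\det(I+\omega F)}}\,d\omega\Big).
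$$
The integrand is at most $\min(1+t,1/\omega)$. Each cell therefore contributes at most $Ce^{-t}\log^2t$, and summing over the cells finishes the proof. ∎

*Proof of Theorem 2(a).* If $V\in\{0,1\}$, then $wr=wV$ almost surely. Each $f\in\mathcal F_V$ then agrees on the data with $f(w,V)$, which is a feasible function with $\tau=0$. So $S(V)=S_0$ and the interval covers.

Otherwise $(1,V)$ is interior to the polygon $\{(w,wr):(w,r)\in\Omega\}$. Then $\mathcal F_V$ is a compact polygon with at most four vertices. It is a union of at most four triangles that have the constant function 1 as a vertex. Apply Lemma 4 to each triangle and use $S_0\ge0$. ∎

## C Proof of Theorem 2(b)

Let $w_{\min}=0$, $w_{\max}=N$ and $p=t/N$. Put mass $p$ on $(w,r)=(0,0)$, and mass $(1-p)/2$ on each of
$$
\Big(\frac1{2(1-p)},\,1\Big),\qquad\Big(\frac3{2(1-p)},\,0\Big).
$$
This law lies in $\mathcal P$ and has $V=1/4$. Let $k,n_1,n_2$ be the three counts, and let $G=(n_2-n_1)/\sqrt N$. As $N\to\infty$, $k$ and $G$ converge to independent Poisson$(t)$ and standard normal variables.

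Let $f=a+b\,wr+b'\,w(1-r)$ be the function that equals empirical frequency divided by probability at each support point. It has mean one. For fixed $1\le k<t$, we have $a=k/t<1$, while the other two values tend to 1. So $b,b'>0$ with probability tending to one, and then $f\in\mathcal F_V$. Writing $g_k=k\log(et/k)\ge1$, a Taylor expansion gives
$$
S(V)\ge t-g_k+G^2/2+o_P(1).
$$

Also $\sum_n(w_n-1)=\sqrt N\,G/2+O_P(1)$. When this sum is negative, the constraint $\beta\ge-1/(N-1)$ gives
$$
S_0\le\frac{|\sum_n(w_n-1)|}{N-1}=o_P(1).
$$
With $\Phi$ the normal distribution function, the limit inferior of the miss probability is therefore at least
$$
\sum_{1\le k<t}e^{-t}\frac{t^k}{k!}\,\Phi(-\sqrt{2g_k})
\ \ge\ ce^{-t}\sum_{1\le k<t}\frac1{k\sqrt{\log(et/k)}}\ \ge\ ce^{-t}\sqrt{\log t}.
$$
We used $k!\le e\sqrt k(k/e)^k$, and $\Phi(-\sqrt{2g})\ge ce^{-g}/\sqrt g$ for $g\ge1$. ∎

## D Proof of Theorem 3

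The following duality is known [1, 19]. We include the argument because we need the primal solution.

**Lemma 5.** *Let $\mu$ be a law on $\Omega$, let $0<v<1$, and let $f$ maximize $\mathbb E_\mu\log f$ over $\mathcal F_v$. Some $Q\in\mathcal P$ with value $v$ satisfies $Q\ge\mu/f$ as measures. This $Q$ minimizes $\mathrm{KL}(\mu\|\cdot)$ among laws in $\mathcal P$ with value $v$, and the minimum is $\mathbb E_\mu\log f$.*

*Proof.* A maximizer exists by compactness and upper semicontinuity. First-order optimality gives $\mathbb E_\mu[g/f]\le1$ for all $g\in\mathcal F_v$. So the linear functional $g\mapsto g(1,v)-\mathbb E_\mu[g/f]$ is nonnegative on every affine function of $(w,wr)$ that is nonnegative at the corners of $\Omega$. By Farkas' lemma, it is integration against a nonnegative measure on the corners.

Add that measure to $\mu/f$ to obtain $Q$. It has the required moments, and $\mathrm{KL}(\mu\|Q)\le\mathbb E_\mu\log f$. Conversely, every law $Q'$ satisfies
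$$
\mathrm{KL}(\mu\|Q')\ge\mathbb E_\mu\log f-\log\mathbb E_{Q'}f, \tag{6}
$$
and $\mathbb E_{Q'}f=1$ when $Q'\in\mathcal P$ has value $v$. ∎

Take $\mu$ to be the empirical law. Lemma 5 shows that $S$ is convex on $(0,1)$. The same argument with $\tau=0$ gives $S_0=N\min_{Q\in\mathcal P}\mathrm{KL}(\mu\|Q)$. Mixing the minimizer with a little of a law of value $\frac12$ shows that $\inf_{(0,1)}S=S_0$. Contracting $\mathcal I_t$ toward approximate minimizers of $S$ then gives
$$
|\mathcal I_x|\ge(x/t)\,|\mathcal I_t|\qquad(0<x\le t). \tag{7}
$$

Now fix $P\in\mathcal P$ with value $V$. Let $f_v$ and $Q_v$ come from Lemma 5 with $\mu=P$, and define
$$
Y_v=\sum_n\log f_v(w_n,r_n)\le S(v),\qquad K(v)=\mathbb E_PY_v,\qquad \sigma^2(v)=N(\mathbb E_Pf_v-1).
$$
For any valid $\mathcal I$ and any $y$, changing measure to $Q_v$ gives
$$
P(v\notin\mathcal I,\ Y_v\le y)\le\delta e^y. \tag{8}
$$

We treat each nonempty side of $V$ separately, writing $v=V\pm h$. On a side, $K$ is nonnegative and convex by Lemma 5. Mixing $P$ with another law shows that $K\to0$ as $h\to0$. The functions $\frac12(1+wr/v)$ and $\frac12(1+w(1-r)/(1-v))$ show that $K\to\infty$ at the far end of the side.

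Hence $K/h$ is nondecreasing, and $K(h_0)=L$ for a unique $h_0$. Let $H=|\{v:K(v)\le L\}|$, which is the sum of the $h_0$ over the sides. By (6), if $\tau$ is the coefficient in $f_v$, then $-N\tau$ is a subgradient of $K$ in $v$. So for almost every $h$,
$$
\sigma^2=N\tau(V-v)=hK'(h)\ge K. \tag{9}
$$

The first part of the next lemma is a form of the subexponential behavior of log-optimal payoffs; compare [20].

**Lemma 6.** *For $x>0$ and either sign,*
$$
P\big(\pm(Y_v-K)\ge x\big)\le\exp\Big(-\min\Big\{\frac{x^2}{4\sigma^2},\frac x2\Big\}\Big). \tag{10}
$$
*Moreover,*
$$
\int_{K\ge L}\sqrt{P(Y_v\le K/2)}\,dv\le CH/L. \tag{11}
$$

*Proof.* For $|\theta|\le1$ we have $e^{\theta y}-1-\theta y\le\theta^2(e^y+e^{-y}-2)$. Apply this to $y=\log f_v$ and use $\mathbb E_P[1/f_v]\le1$. We get $\mathbb E_Pe^{\theta(Y_v-K)}\le e^{\theta^2\sigma^2}$, and (10) follows by Chernoff's method.

By (9) and (10), the integrand in (11) is at most $\exp(-K^2/(32\sigma^2))$. Where $\sigma^2\le2K$, this is at most $e^{-Lh/(64h_0)}$, whose integral is at most $64h_0/L$. Elsewhere it is at most
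$$
\frac{32\sigma^2}{K^2}\le64\,\frac{hK'-K}{K^2}=-64\Big(\frac hK\Big)'.
$$
Since $h/K$ is positive and nonincreasing, the integral of this bound over $h\ge h_0$ is also at most $64h_0/L$. ∎

**Lemma 7.** *Let $L$ be large and let $s=L-\frac12\log L-\log\log L$. Every valid $\mathcal I$ satisfies $\mathbb E_P|\mathcal I|\ge H/2$ and*
$$
\mathbb E_P|\{v:S(v)\le s\}|\le\mathbb E_P|\mathcal I|+CH/L .
$$

*Proof.* On one side, let $B$ be the set of $h$ with
$$
K\le2L\qquad\text{and}\qquad|K-L|\le\max(\sqrt L,\sigma)\log L.
$$
Note that $h\le2h_0$ whenever $K\le2L$. On the part of $B$ where $|K-L|\le\sqrt L\log L$, we have $K'\ge K/h\ge L/(4h_0)$. On the rest of $B$, (9) gives
$$
1\le\frac{2h_0K'\log^2L}{(K-L)^2}.
$$
Changing variables from $h$ to $K$ in both parts yields $|B|\le12h_0\log L/\sqrt L$.

We now bound the integral of $P(v\notin\mathcal I,\ S(v)\le s)$ over four regions.

- On $B$, (8) bounds the integrand by $1/(\sqrt L\log L)$. The integral is at most $12h_0/L$.
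- Off $B$ with $K\le L$, (8) and (10) give $P(v\notin\mathcal I)\le1/L+P(Y_v>L-\log L)\le2/L$.
- Off $B$ with $L<K\le2L$, (10) gives $P(Y_v\le s)\le1/L$.
- Where $K>2L$, the integrand is at most $P(Y_v\le K/2)$, and (11) applies.

The two middle regions have total length at most $2h_0$. Summing over the sides gives $CH/L$, which proves the displayed claim. The second region alone contributes at least $(1-2/L)(h_0-|B|)\ge h_0/2$ to $\mathbb E_P|\mathcal I|$, which proves the other claim. ∎

*Proof of Theorem 3.* For a large enough $C_0$, Theorem 2(a) shows that $\mathcal I_t$ is valid for all $\delta\le1/20$. Also $L\le t\le CL$.

We first show that
$$
\mathbb E_P[(1+S_0)|\mathcal I_t|]\le CH. \tag{12}
$$
Applying (1) to each sign of $\beta$ gives $P(S_0\ge x)\le2e^{-x}$. The set $\{K\le4t\}$ has length at most $4tH/L$, so it contributes at most $CH$. If $K>4t$ and $v\in\mathcal I_t$, then $Y_v\le t+S_0$. This forces $Y_v\le K/2$ or $S_0\ge K/4$. By Cauchy–Schwarz,
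$$
\mathbb E_P[1+S_0;\,v\in\mathcal I_t]\le C\big(\sqrt{P(Y_v\le K/2)}+e^{-K/8}\big).
$$
Integrating, with (11) and $K\ge Lh/h_0$, proves (12).

Let $L$ be large and let $\mathcal I$ be valid. By (7),
$$
t\,|\{v:S(v)\le s\}|\ge(s-S_0)\,|\mathcal I_t|,
$$
and this inequality is trivial when $S_0\ge s$. Take expectations and use (12) and Lemma 7:
$$
\mathbb E_P|\mathcal I_t|\le\frac ts\Big(\mathbb E_P|\mathcal I|+\frac{CH}L\Big)+\frac{CH}s
\le\Big(\frac ts+\frac CL\Big)\mathbb E_P|\mathcal I|.
$$
Since $t/s=1+\frac{\log L}{2L}+O(\frac{\log\log L}L)$, this proves the theorem for all $L$ above an absolute constant.

For the remaining $L\ge\log20$, the set $\{K\le\frac12\}$ has length at least $H/(2L)$. On this set, Pinsker's inequality and validity under $Q_v$ give $P(v\in\mathcal I)\ge\frac12-\delta$. Hence $\operatorname{opt}(P)\ge cH$, and (12) bounds the ratio by an absolute constant. Because $\log\log L/L$ is bounded away from zero on this range, enlarging $C$ completes the proof. ∎
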